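# A short proof of an ergodicity result for adaptive Langevin algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Marshall and Roberts' theorem on adaptive Metropolis-adjusted Langevin algorithms. The hypotheses are theirs. Uniformly in the tuning parameters, the proposal mean moves inwards in the tails, the region of certain acceptance is asymptotically the inward region, and the preconditioner has eigenvalues bounded above and below. The target is also locally regular. Under these hypotheses the kernels satisfy a simultaneous drift and minorisation condition, and every adaptive chain with diminishing adaptation converges in total variation. The proof needs no asymptotic analysis of Gaussian integrals, no coupling construction and no convergence theorem for the non-adaptive chains.

## 1 Introduction

A Metropolis-Hastings algorithm samples from a density $\pi$ by drawing proposals and accepting or rejecting each in turn. An adaptive algorithm also retunes the proposal from its own output. The resulting process is usually not Markov, and it can fail to converge even when every kernel it uses is ergodic [11].

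Marshall and Roberts [8] gave sufficient conditions for convergence when the proposal is a Langevin step with untruncated drift (see also their later article [9]). We give a simpler proof of their main result, Lemma 3.0.6 and Corollary 3.0.7 of [8]. These appear below as Lemma 3.5 and Corollary 3.6.

### 1.1 The Langevin kernels

Let $\pi$ be a positive, differentiable probability density on $\mathbb R^d$. A parameter $\theta=(h,\Gamma)$ consists of a step size $h>0$ and a symmetric positive definite matrix $\Gamma$, and ranges over a set $\mathcal L$. From the state $x$ the algorithm proposes a point $y$ from the density $q_\theta(x,\cdot)$ of

$$
N\big(c_\theta(x),\,h\Gamma\big),\qquad c_\theta(x)=x+\tfrac h2\,\Gamma\nabla\log\pi(x).
$$

It moves to $y$ with probability

$$
\alpha_\theta(x,y)=\min\left\{1,\frac{\pi(y)q_\theta(y,x)}{\pi(x)q_\theta(x,y)}\right\},
$$

and otherwise stays at $x$. The resulting kernel $P_\theta$ satisfies detailed balance, so $\pi P_\theta=\pi$.

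We write $|\cdot|$ for the Euclidean norm and $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$ for total variation distance. A *ball* is a closed ball of positive radius centred at the origin.

### 1.2 Earlier work and the present approach

The proof in [8] extends the non-adaptive argument of Roberts and Tweedie [12]. It establishes a drift condition for $e^{s|x|}$, which requires the asymptotics of $\int q_\theta(x,y)e^{s|y|}\,dy$ as $|x|\to\infty$, uniformly in $\theta$. It then appeals to the theory of small sets and geometric ergodicity [10, 13]. The last step is a theorem of Roberts and Rosenthal [11], which rests on uniform convergence bounds for the fixed kernels and on a coupling of the adaptive chain with a non-adaptive one.

Roy and Zhang [14] use a similar exponential drift function for position-dependent proposals, and arrive at a dimension-dependent radial integral. Atchadé [2] treats adaptation with a truncated drift, and Durmus and Moulines [5] treat the non-adaptive algorithm under different hypotheses. Hairer and Mattingly [6] give a short route from drift and minorisation to convergence of a fixed kernel. Craiu et al. [4] and Chotard [3] obtain the uniform convergence needed in [11], known as containment, from boundedness in probability and continuity.

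Our proof differs from [8] in two places.

First, we replace $e^{s|x|}$ by the average of $e^{s\langle u,x\rangle}$ over unit vectors $u$. The integral against the proposal is then a Gaussian moment generating function. This drift function is due to Altschuler and Talwar [1], who used it for the unadjusted Langevin algorithm with a convex potential. Inequalities (4) and (6) below are essentially theirs. For an inward displacement of constant size they use Bessel function asymptotics, which we replace by the convergence of $L^p$ norms to the $L^\infty$ norm. Since the function is radial, rejections can be handled as in [12]. The minorisation is the standard one [13].

Second, we do not prove containment. We retain from [11] the idea of holding the parameter fixed over a window of time, but we apply a form of Doeblin's contraction directly to the conditional laws of the adaptive chain. Convergence then follows from one scalar recursion.

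None of the cited results is assumed in the proofs.

## 2 Adaptive MCMC algorithms

An *adaptive chain* is a process $(X_n,\theta_n)_{n\ge0}$ with values in $\mathbb R^d\times\mathcal L$, adapted to a filtration $(\mathcal F_n)$, such that

$$
\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\theta_n}(X_n,\cdot).
$$

Call a set $C$ *uniformly small* if there are $\delta\in(0,1)$ and probability measures $\nu_\theta$ on $C$ with $P_\theta(x,\cdot)\ge\delta\nu_\theta$ for all $x\in C$ and $\theta\in\mathcal L$. The following two conditions are those of [8, 11].

**Condition 2.1 (Diminishing adaptation).** *The random variables*

$$
D_n=\sup_x\|P_{\theta_{n+1}}(x,\cdot)-P_{\theta_n}(x,\cdot)\|
$$

*tend to zero in probability.*

**Condition 2.2 (Simultaneous geometric ergodicity).** *There are a uniformly small set $C$, a function $V:\mathbb R^d\to[1,\infty)$ bounded on $C$, and constants $\lambda<1$ and $b<\infty$, such that*

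$$
P_\theta V\le\lambda V+b\,\mathbb 1_C\qquad\text{for all }\theta\in\mathcal L.
$$

The next theorem takes the place of the result quoted from [11] in [8]. It applies to any family of $\pi$-invariant kernels on $\mathbb R^d$.

**Theorem 2.3.** *Suppose that every ball is uniformly small. If an adaptive chain satisfies Condition 2.1 and the laws of the $X_n$ are tight, then $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$.*

*Proof.* Fix $\varepsilon>0$. Choose a ball $C$ with $\pi(C^c)\le\varepsilon$ and $\mathbb P(X_n\notin C)\le\varepsilon$ for all $n$, and let $\delta,\nu_\theta$ be as in the definition of uniform smallness.

Define $\widetilde P_\theta(x,\cdot)$ to be $P_\theta(x,\cdot)$ for $x\in C$, and $(1-\delta)P_\theta(x,\cdot)+\delta\nu_\theta$ for $x\notin C$. Then $\widetilde P_\theta(x,\cdot)\ge\delta\nu_\theta$ for every $x$. Thus $\widetilde P_\theta$ is $\delta\nu_\theta$ plus $1-\delta$ times a Markov kernel, and it contracts total variation distance by the factor $1-\delta$. Also $\|\mu P_\theta-\mu\widetilde P_\theta\|\le\delta\mu(C^c)$ for every probability measure $\mu$, including $\pi$. Since $\pi P_\theta=\pi$, the triangle inequality gives

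$$
\|\mu P_\theta-\pi\|\le(1-\delta)\|\mu-\pi\|+\delta\mu(C^c)+\delta\varepsilon. \tag{1}
$$

Let $\mu_{m,k}$ be the conditional law of $X_{m+k}$ given $\mathcal F_m$. As $\theta_m$ is $\mathcal F_m$-measurable,

$$
\mu_{m,k+1}-\mu_{m,k}P_{\theta_m}
=\mathbb E\big[P_{\theta_{m+k}}(X_{m+k},\cdot)-P_{\theta_m}(X_{m+k},\cdot)\,\big|\,\mathcal F_m\big].
$$

Total variation may be computed over a countable generating algebra, so for each fixed $k$,

$$
\mathbb E\|\mu_{m,k+1}-\mu_{m,k}P_{\theta_m}\|\le\sum_{j=m}^{m+k-1}\mathbb E D_j\longrightarrow0\qquad(m\to\infty). \tag{2}
$$

The limit holds by Condition 2.1, because $0\le D_j\le1$.

Put $e_k=\limsup_{m\to\infty}\mathbb E\|\mu_{m,k}-\pi\|$. Apply (1) with $\mu=\mu_{m,k}$ and $\theta=\theta_m$, and take expectations. Using (2) and $\mathbb E\mu_{m,k}(C^c)=\mathbb P(X_{m+k}\notin C)\le\varepsilon$, we obtain

$$
e_{k+1}\le(1-\delta)e_k+2\delta\varepsilon.
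$$

Since $e_0\le1$, it follows that $e_k\le(1-\delta)^k+2\varepsilon$. The law of $X_{m+k}$ is $\mathbb E\mu_{m,k}$, so $\limsup_n\|\mathbb P(X_n\in\cdot)-\pi\|\le e_k$ for every $k$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

## 3 Ergodicity of the adaptive algorithm

Write

$$
A_\theta(x)=\{y:\alpha_\theta(x,y)=1\},\qquad I(x)=\{y:|y|\le|x|\}
$$

for the region of certain acceptance and the inward region. The hypotheses are Conditions 3.0.2–3.0.5 of [8].

**Condition 3.1.** *There are $\eta>0$ and $r_0>0$ such that $|c_\theta(x)|\le|x|-\eta$ whenever $|x|\ge r_0$ and $\theta\in\mathcal L$.*

**Condition 3.2.** *As $|x|\to\infty$,*

$$
\sup_{\theta\in\mathcal L}\int_{A_\theta(x)\triangle I(x)}q_\theta(x,y)\,dy\longrightarrow0.
$$

**Condition 3.3.** *The eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$, uniformly over $\mathcal L$.*

**Condition 3.4.** *On each compact set, $\pi$ is bounded away from $0$ and $\infty$, and $\nabla\log\pi$ is bounded.*

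We have made explicit two things that are implicit in [8]. The proof there uses continuity of $q_\theta$, hence of $\nabla\log\pi$, and we need only local boundedness. Also, Condition 3.1 is written there as a lower limit for each $\theta$, but it is used in the proof, and checked in Appendix B of that paper, with a radius common to all $\theta$. Our Appendix A shows that the lemma is false without a common radius.

No separate assumption on $h$ is needed. Fix one point $x$ with $|x|\ge r_0$. By Condition 3.1,

$$
\eta\le|c_\theta(x)-x|=\tfrac h2|\Gamma\nabla\log\pi(x)|\le2|x|.
$$

Together with Condition 3.3, this bounds $h$ away from $0$ and $\infty$. Hence the eigenvalues of $h\Gamma$ lie in a fixed interval $[K_0,K]\subset(0,\infty)$. By Condition 3.4, $c_\theta$ is then bounded on each ball, uniformly in $\theta$.

**Lemma 3.5.** *Under Conditions 3.1–3.4, every ball is uniformly small and Condition 2.2 holds.*

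*Proof.* Let $C$ be a ball. The bounds just noted give $q_*>0$ such that $q_\theta(x,y)\ge q_*$ for all $x,y\in C$ and $\theta\in\mathcal L$. For such $x,y,\theta$,

$$
\alpha_\theta(x,y)q_\theta(x,y)=\min\left\{q_\theta(x,y),\frac{\pi(y)}{\pi(x)}q_\theta(y,x)\right\}\ge q_*\frac{\inf_C\pi}{\sup_C\pi}>0.
$$

So $C$ is uniformly small, with $\nu_\theta$ the uniform distribution on $C$.

For the drift condition, let $U$ be uniform on the unit sphere of $\mathbb R^d$ and set

$$
V(x)=\mathbb E\,e^{s\langle U,x\rangle},\qquad s=\eta/K. \tag{3}
$$

This function is continuous and depends only on $|x|$. Jensen's inequality gives $V\ge1$, and $V(tx)\le V(x)^t$ for $0\le t\le1$. Therefore

$$
V(y)\le V(x)^{|y|/|x|}\le V(x)\qquad\text{if }|y|\le|x|\text{ and }x\ne0. \tag{4}
$$

Next, $V(x)^{1/|x|}$ is the $L^{|x|}$ norm of the bounded random variable $e^{sU_1}$, whose essential supremum is $e^s$. Hence

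$$
V(x)^{1/|x|}\longrightarrow e^s\qquad(|x|\to\infty). \tag{5}
$$

Finally, Fubini's theorem and the Gaussian moment generating function give

$$
\int q_\theta(x,y)V(y)\,dy
=\mathbb E\,e^{s\langle U,c_\theta(x)\rangle+\frac12s^2\langle U,h\Gamma U\rangle}
\le e^{Ks^2/2}\,V(c_\theta(x)). \tag{6}
$$

To account for rejections, observe that

$$
\alpha_\theta(x,y)V(y)+\big(1-\alpha_\theta(x,y)\big)V(x)\le V(y)+V(x)\,\mathbb 1_{I(x)\setminus A_\theta(x)}(y).
$$

Indeed, if $y\in A_\theta(x)$ then $\alpha_\theta(x,y)=1$. If $y\notin I(x)$ then $V(x)\le V(y)$ by (4). In the remaining case the right side is $V(y)+V(x)$. Integrating against $q_\theta(x,y)\,dy$ and using (6), we get

$$
P_\theta V(x)\le e^{Ks^2/2}\,V(c_\theta(x))+V(x)\int_{I(x)\setminus A_\theta(x)}q_\theta(x,y)\,dy. \tag{7}
$$

For $|x|\ge r_0$, Condition 3.1 and (4) give $V(c_\theta(x))\le V(x)\,V(x)^{-\eta/|x|}$. So (5), (7) and Condition 3.2 yield

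$$
\limsup_{|x|\to\infty}\ \sup_{\theta\in\mathcal L}\frac{P_\theta V(x)}{V(x)}\le e^{Ks^2/2-s\eta}=e^{-\eta^2/(2K)}<1. \tag{8}
$$

Choose $\lambda\in(e^{-\eta^2/(2K)},1)$ and a ball $C$ outside which $P_\theta V\le\lambda V$ for all $\theta$. On $C$, both $V$ and the right side of (7) are bounded, uniformly in $\theta$. Taking $b$ to be such a bound gives Condition 2.2. ∎

**Corollary 3.6.** *Under Conditions 3.1–3.4, every adaptive chain with diminishing adaptation satisfies $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$, whatever its initial distribution.*

*Proof.* Fix $L>0$ and put $v_n=\mathbb E[V(X_n)\mathbb 1_{\{|X_0|\le L\}}]$. Then $v_0<\infty$, and the drift condition gives $v_{n+1}\le\lambda v_n+b$, so $(v_n)$ is bounded. By (5), $V(x)\to\infty$ as $|x|\to\infty$. Since $L$ is arbitrary, Markov's inequality shows that the laws of the $X_n$ are tight. Every ball is uniformly small by Lemma 3.5, so Theorem 2.3 applies. ∎

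## 4 Concluding remarks

The change of drift function does not narrow the range of exponents. The middle expression in (8) is less than one for every $s\in(0,2\eta/K)$, in any dimension. For a single kernel with $\Gamma$ the identity, this is the range $s<2\eta/h$ stated for $e^{s|x|}$ in Theorem C.0.1 of [8].

The proof uses less than it assumes in two respects. First, only the set $I(x)\setminus A_\theta(x)$ enters (7). This one-sided form of Condition 3.2 also appears in [7]. By (7) and (8), it is enough for the proposal probability of that set, maximised over $\theta$, to have upper limit less than $1-e^{-\eta^2/(2K)}$.

Second, in (2) the kernels are compared only at the point $X_{m+k}$. By tightness, it therefore suffices for Condition 2.1 to hold with the supremum restricted to each fixed ball. This is the local form of diminishing adaptation used by Chotard [3].

Diminishing adaptation is a hypothesis here, as it is in Corollary 3.0.7 of [8]. We do not verify it for any particular tuning rule.

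## A The radius in Condition 3.1 must be common to all parameters

This appendix is not used in the proofs above. It shows that Condition 2.2 can fail if $r_0$ is allowed to depend on $\theta$, even when $h$ is bounded away from $0$ and $\infty$.

Take $d=1$, $\Gamma=1$, $h\in[1,4)$ and $\pi\propto e^{-W}$, where

$$
W(x)=\tfrac12x^2+\tfrac23|x|^{3/2},\qquad W'(x)=x+\operatorname{sgn}(x)|x|^{1/2}.
$$

Conditions 3.3 and 3.4 hold. Since $|1-h/2|<1$, we also have $|x|-|c_h(x)|\to\infty$ for each such $h$.

For any $h>0$, the logarithm of the Hastings ratio is

$$
W(x)-W(y)-\tfrac12(x-y)\big(W'(x)+W'(y)\big)+\tfrac h8\big(W'(x)^2-W'(y)^2\big).
$$

With $u=|x|^{1/2}$ and $v=|y|^{1/2}$, this equals

$$
\tfrac16(u-v)(u^2+\kappa uv+v^2)+\tfrac h8\big((u^2+u)^2-(v^2+v)^2\big),
$$

where $\kappa=-2$ if $xy\ge0$ and $\kappa=4$ otherwise. Both terms have the sign of $u-v$. Hence $A_h(x)=I(x)$ and Condition 3.2 holds. For $|y|\ge|x|$, the second term also gives

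$$
\alpha_h(x,y)\le e^{-h(|y|-|x|)^2/8}.
$$

Let $a_h(x)=\int\alpha_h(x,y)q_h(x,y)\,dy$ be the probability of moving from $x$. At $h=4$ the proposal from $x>0$ is $Y\sim N(-x-2\sqrt x,\,4)$. As $x\to\infty$ we have $|Y|-x\to\infty$ in probability, so $a_4(x)\to0$. For fixed $x$, dominated convergence gives $a_h(x)\to a_4(x)$ as $h\uparrow4$. Therefore

$$
\inf_{1\le h<4}a_h(x)\longrightarrow0\qquad(x\to\infty). \tag{9}
$$

Now suppose that Condition 2.2 holds. If $x\notin C$, then $(1-a_h(x))V(x)\le P_hV(x)\le\lambda V(x)$, so $a_h(x)\ge1-\lambda$. If $x\in C$ and $C$ contains another point $x'$, then $P_h(x',\{x\})=0$ forces $\nu_h(\{x\})=0$, so $a_h(x)\ge\delta$. Thus $\inf_ha_h(x)\ge\min\{\delta,1-\lambda\}$ for all but at most one $x$, contradicting (9).

## References

[1] J. M. Altschuler and K. Talwar. Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.

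[2] Y. F. Atchadé. An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift. *Methodol. Comput. Appl. Probab.*, 8(2):235–254, 2006.

[3] A. Chotard. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.

[4] R. V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G. O. Roberts and J. S. Rosenthal. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.*, 25(6):3592–3623, 2015.

[5] A. Durmus and É. Moulines. On the geometric convergence for MALA under verifiable conditions. arXiv:2201.01951.

[6] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.

[7] S. Livingstone, M. Betancourt, S. Byrne and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. arXiv:1601.08057.

[8] T. Marshall and G. Roberts. An ergodicity result for adaptive Langevin algorithms. Preprint, March 2009.

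[9] T. Marshall and G. Roberts. An adaptive approach to Langevin MCMC. *Stat. Comput.*, 2012. doi:10.1007/s11222-011-9276-6.

[10] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, London, 1993.

[11] G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44(2):458–475, 2007.

[12] G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2(4):341–363, 1996.

[13] G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83(1):95–110, 1996.

[14] V. Roy and L. Zhang. Convergence of position-dependent MALA with application to conditional simulation in GLMMs. arXiv:2108.12662.
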